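# A Short Analysis of Randomized Learning of the Second-Moment Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eftekhari, Wakin, Li, and Constantine gave an algorithm that estimates the second-moment matrix $\Sigma_\mu=\int\nabla f\,\nabla f^*\,d\mu$ of a smooth function from random point evaluations. We give a short, elementary proof of their bias bound and their finite-sample bound. Their analysis of a second-order chaos is replaced by two applications of one classical moment inequality for independent sums. The resulting bounds are sharper than the original ones. We also show that the sample-size hypothesis, as printed, omits a necessary margin, which the original proof uses as well.

## 1. Introduction

Let $f$ be a smooth function on an open set $\mathbb D\subseteq\mathbb R^n$ that carries a probability measure $\mu$. The leading eigenvectors of the *second-moment matrix*

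$$\Sigma_\mu:=\int_{\mathbb D}\nabla f(x)\nabla f(x)^*\,\mu(dx)$$

span the active subspaces of $f$, which are used to approximate $f$ by a function of fewer variables. Here $*$ denotes the transpose. Eftekhari, Wakin, Li, and Constantine [1] showed how to estimate $\Sigma_\mu$ from values of $f$ alone, with no assumption of low rank or sparsity. Their algorithm is simple, but its analysis is long.

> **Objective:** *Prove the guarantees of [1], for the same algorithm and the same functions and measures, using only sums of independent random vectors.*

### 1.1 Approach

The algorithm estimates the gradient at each of $N$ centers by averaging random finite differences in a small ball. It then averages the outer products of these estimates and applies a linear correction.

In [1], each outer product is expanded into a double sum. The off-diagonal part is a chaos, which is truncated, symmetrized, decoupled, and bounded entry by entry. We leave the outer products unexpanded when bounding the fluctuations. Once the number of samples in each ball is fixed, there is independence at two levels:

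- Within a ball, the gradient estimate is an average of independent vectors. It is therefore close to its mean, and its outer product is close to a deterministic matrix.
- Across balls, the outer products are independent. Averaging them gains a further factor $N^{-1/2}$.

The Frobenius norm is Euclidean, so the same inequality handles both steps. The final correction is a contraction and does not increase the error.

### 1.2 Contribution and Organization

The main contribution is the argument in Section 5.2, which replaces Appendices H–L of [1]. It needs no truncation, decoupling, chaos inequality, or matrix Bernstein inequality. We prove the moment inequality in Appendix A, and the only concentration result that the proofs quote is the binomial Chernoff bound.

Section 2 recalls the algorithm. Section 3 states the guarantees and compares them with those of [1], including the correction to the hypothesis. Section 4 discusses earlier work, and Section 5 contains the proofs.

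## 2. Problem Statement and Approach

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\|\cdot\|_{\rm op}$ for the spectral norm. The symbol $\lesssim$ hides universal constants. The function $f:\mathbb D\to\mathbb R$ is twice differentiable, with

$$L:=\sup_{\mathbb D}|\nabla f|<\infty,\qquad H:=\sup_{\mathbb D}\|\nabla^2f\|_{\rm op}<\infty .$$

Put $g_x:=\nabla f(x)$. For $\epsilon>0$, let $\mathbb B_x$ be the open ball of radius $\epsilon$ about $x$, let $\mathbb D_\epsilon:=\{x:\mathbb B_x\subseteq\mathbb D\}$, and let $\mu_x$ be $\mu$ conditioned on $\mathbb B_x$. As in [1], it is understood that these balls have positive mass and no atom at the center, so that the quotients below are defined.

Fix a set $X\subset\mathbb D$ of $N$ centers. Take $\epsilon$ small enough that the balls $\mathbb B_x$, $x\in X$, are disjoint and lie in $\mathbb D$, and call their union $\mathbb B_X$. The theorems of [1] concern the estimation of

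$$\dot\Sigma_X:=\frac1N\sum_{x\in X}g_xg_x^*$$

by the following algorithm. Our $M$ and $m$ are denoted there by $N_{X,\epsilon}$ and $N_{X,\min,\epsilon}$.

**Algorithm 1** (from [1], for given centers).

**Input:** $X$, $\epsilon$, an oracle for $f$, and integers $M\ge m\ge1$.

1. Draw $M$ independent points from $\mu$ conditioned on $\mathbb B_X$. Let $Y_x$ list those in $\mathbb B_x$, and let $N_x$ be their number.
2. Retain the centers $X':=\{x\in X:N_x\ge m\}$. For $x\in X'$, compute
$$\hat g_x:=\frac n{N_x}\sum_{y\in Y_x}\frac{f(y)-f(x)}{|y-x|^2}\,(y-x).$$

**Output:** $\ddot\Sigma:=T\big(\frac1N\sum_{x\in X'}\hat g_x\hat g_x^*\big)$, where

$$T(A):=\frac1\alpha\Big(A-\frac{\operatorname{tr}A}{d}\,I\Big),\qquad \alpha:=1+\frac{n-2}{(n+2)m},\qquad d:=\Big(1+\frac2n\Big)m+n+1-\frac2n .$$

## 3. Theoretical Guarantees

### 3.1 Regularity of $\mu$

Let $P_{x,y}:=(y-x)(y-x)^*/|y-x|^2$. We use the regularity assumption of [1], writing $C_0\ge1$ for its implicit universal constant.

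**Assumption 1 (Local near-isotropy).** There are $\epsilon_\mu,K>0$ such that, whenever $\epsilon\le\epsilon_\mu$, $x\in\mathbb D_\epsilon$, $|u|=1$, and $t\ge0$,

$$\Pr_{y\sim\mu_x}\big[\,n|P_{x,y}u|^2>t\,\big]\le C_0e^{-Kt}.$$

Set $\kappa:=C_0/K$. The bias parameter of [1] is

$$B:=\frac{2B''}{m}+4B'(B'+1)L^2+\frac{2(1+\sqrt n)L^2}{m},$$

where, with expectations over $y\sim\mu_x$,

$$B':=\sup_{x\in\mathbb D_\epsilon}\big\|n\,\mathbb EP_{x,y}-I\big\|_{\rm op},$$

$$B'':=\sup_{x\in\mathbb D_\epsilon}\big|n^2\,\mathbb E[P_{x,y}g_xg_x^*P_{x,y}]-\Phi(g_xg_x^*)\big|,\qquad \Phi(A):=\frac n{n+2}\big(2A+(\operatorname{tr}A)I\big).$$

Finally, put

$$\rho:=N\min_{x\in X}\frac{\mu(\mathbb B_x)}{\mu(\mathbb B_X)}\le1,\qquad k:=\frac{\rho M}{N}=\min_{x\in X}\mathbb EN_x .$$

### 3.2 Performance of Algorithm 1

**Theorem 3.1 (Bias).** *In the setting of Section 2, let Assumption 1 hold and let $\epsilon\le\epsilon_\mu$. Suppose that, for some $\delta\in(0,\frac12]$,*

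$$(1-\delta)k\ge m\qquad\text{and}\qquad m\ge22\,\delta^{-2}\log N. \tag{1}$$

*Then*

$$\big|\mathbb E[\ddot\Sigma-\dot\Sigma_X]\big|\le B+2n^2L^2N^{-10}+\tfrac14\epsilon^2H^2n^2+\epsilon LHn^{3/2}\sqrt\kappa . \tag{2}$$

**Theorem 3.2 (Finite-sample bound).** *Under the same hypotheses, with probability at least $1-2N^{-3}$,*

$$|\ddot\Sigma-\dot\Sigma_X|\lesssim\epsilon^2H^2n^2+\epsilon LHn^2+B+R, \tag{3}$$

*where*

$$R:=\frac{L^2}{\sqrt{\rho M}}\Big(\kappa^{3/2}\sqrt n\,\log^{3/2}N+\kappa\,\frac{n}{\sqrt k}\,\log^{5/2}N\Big).$$

**Remark 1 (Recovering the original bounds).** Theorem 3.1 of [1] bounds the bias by a constant times

$$B+n^2L^2N^{-10}+\epsilon^2H^2n^2+\epsilon LHn^{3/2}\max(K^{-1/2},1)\log^{1/2}M. \tag{4}$$

This follows from (2), because (1) forces $M\ge2$.

Theorem 3.2 of [1] also assumes $N\ge\log n\ge1$ and $M\ge n$. Except with probability $O(n^{-3}+N^{-3})$, it bounds the error by a constant times

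$$\epsilon^2H^2n^2+\epsilon LHn^2+B+\log^4M\,\frac{n\sqrt{\log n}}{\sqrt{\rho M}}\max(K^{-1},K^{-2})L^2+n^2L^2M^{-3}. \tag{5}$$

This follows from (3). Indeed, $k\ge\log N$, $M\ge N$, and $\log M\ge1$, so

$$R\lesssim\log^2M\,\frac{n}{\sqrt{\rho M}}\max(K^{-1},K^{-2})L^2 .$$

**Remark 2 (The sample-size condition).** In place of (1), the statements in [1] ask for $k\ge m\gtrsim\log^2N$ and $M\ge n^{1/20}$. Their proofs, however, use an event $\mathcal E_2$ whose definition requires $k/2\ge m$. This is covered by the case $\delta=\frac12$ of (1), where $m\ge88\log N$ suffices. When $m\gtrsim\log^2N$, condition (1) even permits a vanishing margin $\delta=O(\log^{-1/2}N)$.

Some margin is necessary, because at $k=m$ the algorithm discards centers. The following is proved in Appendix B.

**Proposition 1.** *Let $\mu$ be uniform on a bounded $\mathbb D$, and let $f(x)=a^*x$ with $|a|=1$. Fix $n$, $\epsilon$, and $X$ with $N\ge2$. Take $M=mN$, so that $k=m$, and let $m\to\infty$. Then (4) tends to $n^2N^{-10}$ and (5) tends to $0$, whereas*

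$$\liminf\big|\mathbb E[\ddot\Sigma-\dot\Sigma_X]\big|\ge\frac1N,\qquad \Pr\Big[|\ddot\Sigma-\dot\Sigma_X|\ge\frac1{2N}\Big]\to1 .$$

Taking $n=N$ large shows that the printed statements fail at $k=m$. The discarded centers are the only obstruction. If we assume just $k\ge m\ge88\log N$, the proofs below, with $\delta=\frac12$, give both theorems with $\dot\Sigma_X$ replaced by

$$\dot\Sigma':=\frac1N\sum_{x\in X'}g_xg_x^* .$$

**Remark 3 (Uniform measure).** For uniform $\mu$ we have $\rho=1$ and $B'=B''=0$ [1, Appendix G]. Assumption 1 holds with $C_0=2$ and $K=\frac12$, by the spherical cap bound [2, Lemma 2.2]. If we also condition on $N_x=m$ for all $x$, then every term on the right of (9) below vanishes. Both bounds then hold with $B$ replaced by $0$, as observed in [1].

**Remark 4 (Estimating $\Sigma_\mu$).** Suppose that the centers are drawn independently from $\mu$. Proposition 2 in Appendix A and Markov's inequality give $|\dot\Sigma_X-\Sigma_\mu|\lesssim L^2\sqrt{(\log N)/N}$, except with probability $N^{-3}$. Take $\mu$ uniform, $k=2m$, and $\epsilon$ sufficiently small. Up to logarithms, Theorem 3.2 then bounds $|\ddot\Sigma-\Sigma_\mu|/L^2$ by

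$$\frac{\sqrt n}{m}+\frac{1+n/m}{\sqrt N}.$$

Accuracy $\eta$ is reached with $m\approx n+\sqrt n/\eta$ and $N\approx\eta^{-2}$, again up to logarithms. For fixed accuracy, the number of queries is thus linear in $n$, while (5) calls for about $n^2$.

## 4. Related Work

The closest work is [1], and we know of no other proof of its theorems. Besides the algorithm and the setting, we take from it the preliminary reductions: conditioning on the counts $N_x$, showing that they are large, and linearizing $f$. The three sources of bias in Lemma 5.2 are also identified there. All of these steps are proved afresh below.

Trace corrections such as $T$ were used earlier by Azizyan, Krishnamurthy, and Singh [3] to estimate a covariance matrix from uniformly random projections. Monte Carlo estimation of $\Sigma_\mu$ from full gradients is analyzed in [4, 5]. Estimation from random linear measurements of the gradients is studied numerically in [6].

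Our moment inequality is a Euclidean form of the inequalities of Khintchine [7] and of Marcinkiewicz and Zygmund [8], and its proof by counting pairings is classical. Much more general versions are due to Pinelis [9]. Applying such an inequality to an inner average is standard in nested Monte Carlo; see, for example, Giorgi, Lemaire, and Pagès [10]. Yue and Ökten [11] analyze a nested estimator for a different finite-difference matrix.

## 5. Theory

We repeatedly use the inequality

$$|uu^*-ww^*|\le|u-w|^2+2|u-w|\,|w|,\qquad u,w\in\mathbb R^n, \tag{6}$$

which follows by substituting $u=w+(u-w)$.

### 5.1 Proof of Theorem 3.1

We first fix the counts and record what Assumption 1 gives. Three short lemmas then treat the correction $T$, the mean of the linearized estimator, and the linearization error.

Let $\mathcal E$ be the event that $N_x\ge(1-\delta)k$ for all $x\in X$. Each $N_x$ is binomial with mean at least $k\ge22\delta^{-2}\log N$. The Chernoff bound (Appendix A) and a union bound give

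$$\Pr[\mathcal E^c]\le Ne^{-\delta^2k/2}\le N^{-10}. \tag{7}$$

On $\mathcal E$, every $N_x$ is at least $k/2$. Moreover, (1) gives $X'=X$ on $\mathcal E$, so that $\dot\Sigma'=\dot\Sigma_X$. This is our only use of the margin in (1).

Condition on any values of the counts $(N_x)_{x\in X}$ for which $\mathcal E$ holds. The sample points, listed ball by ball, are then independent, and those in $Y_x$ have law $\mu_x$. Write $\overline{\mathbb E}$ for the conditional expectation and $\|U\|_p:=(\overline{\mathbb E}|U|^p)^{1/p}$. Define

$$z_{x,y}:=nP_{x,y}g_x,\qquad b_x:=\mathbb E_{y\sim\mu_x}z_{x,y},\qquad v_x:=\frac1{N_x}\sum_{y\in Y_x}z_{x,y},\qquad S:=\frac1N\sum_{x\in X'}v_xv_x^* .$$

For $y\sim\mu_x$, a unit vector $u$, and an integer $p\ge1$, Assumption 1 yields

$$\mathbb E\big(n|P_{x,y}u|^2\big)^p\le C_0\int_0^\infty pt^{p-1}e^{-Kt}\,dt=\frac{C_0\,p!}{K^p}\le(\kappa p)^p .$$

Since $|P_{x,y}u|^2=u^*P_{x,y}u$, the case $p=1$ says that the positive semidefinite matrix $n\,\mathbb EP_{x,y}$ has spectral norm at most $\kappa$. Hence

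$$\|z_{x,y}\|_{2p}\le L\sqrt{\kappa pn},\qquad |b_x|\le\kappa L. \tag{8}$$

**Lemma 5.1.** *The map $T$ is the inverse of $\Psi(A):=(1-\frac1m)A+\frac1m\Phi(A)$, and $|T(A)|\le|A|$ for every $A$.*

*Proof.* The map $\Psi$ multiplies traceless matrices by $\alpha$, and it multiplies $I$ by $\beta:=1+(n-1)/m$. The map $T$ divides traceless matrices by $\alpha$. Since $nd=(n+2)m\beta$ and $n(d-n)=(n+2)m\alpha$, we also have $T(I)=\alpha^{-1}(1-n/d)I=I/\beta$. Thus $T=\Psi^{-1}$.

The traceless matrices form the orthogonal complement of $I$. For $n\ge2$ we have $\alpha,\beta\ge1$, so $T$ is a contraction. For $n=1$ it is the identity. ∎

**Lemma 5.2.** $|T(\overline{\mathbb E}S)-\dot\Sigma'|\le B$.

*Proof.* Fix $x\in X'$, put $s=N_x\ge m$, and drop the subscripts. By independence, $\overline{\mathbb E}vv^*=(1-\frac1s)bb^*+\frac1s\overline{\mathbb E}zz^*$. Therefore

$$\overline{\mathbb E}vv^*-\Psi(gg^*)=\Big(1-\frac1s\Big)(bb^*-gg^*)+\frac{\overline{\mathbb E}zz^*-\Phi(gg^*)}{s}+\Big(\frac1s-\frac1m\Big)\big(\Phi(gg^*)-gg^*\big). \tag{9}$$

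Since $|b-g|\le B'L$, inequality (6) bounds the norm of the first term by $B'(B'+2)L^2$. The second has norm at most $B''/m$. The third has norm at most $(1+\sqrt n)L^2/m$, because

$$\Phi(gg^*)-gg^*=\frac{n-2}{n+2}\,gg^*+\frac n{n+2}\,|g|^2I .$$

These three bounds add up to at most $B$. Sum (9) over $x\in X'$, divide by $N$, and apply $T$, using Lemma 5.1. ∎

**Lemma 5.3.** $\displaystyle|\ddot\Sigma-T(S)|\le\tfrac14\epsilon^2H^2n^2+\frac{\epsilon Hn}{N}\sum_{x\in X'}|v_x|$.

*Proof.* Taylor's theorem gives $|f(y)-f(x)-g_x^*(y-x)|\le\frac H2|y-x|^2$ for $y\in\mathbb B_x$. Hence $|\hat g_x-v_x|\le\epsilon Hn/2$. Apply (6) with $u=\hat g_x$ and $w=v_x$, and use that $T$ is a contraction. ∎

By (8) with $p=1$, we have $\overline{\mathbb E}|v_x|\le L\sqrt{\kappa n}$. Lemmas 5.2 and 5.3 therefore show that, on $\mathcal E$,

$$\big|\overline{\mathbb E}[\ddot\Sigma-\dot\Sigma']\big|\le B+\tfrac14\epsilon^2H^2n^2+\epsilon LHn^{3/2}\sqrt\kappa .$$

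For every outcome, the mean value theorem gives $|\hat g_x|\le nL$, so $|\ddot\Sigma|\le n^2L^2$. Both $|\dot\Sigma_X|$ and $|\dot\Sigma'|$ are at most $L^2$. By (7), the event $\mathcal E^c$ thus contributes at most $2n^2L^2N^{-10}$ to the bias. Averaging over the counts proves (2). ∎

### 5.2 Proof of Theorem 3.2

The claim is vacuous for $N=1$, so let $N\ge2$. Keep the conditioning and notation of Section 5.1. Let $p$ be the least even integer with $p\ge3\log N$, and note that $p\le6\log N$.

*Within a ball.* The vector $v_x$ is an average of $N_x\ge k/2$ independent vectors with mean $b_x$. Proposition 2, with exponent $2p$, and (8) give

$$\|v_x-b_x\|_{2p}\le2\sqrt{\frac{2p}{N_x}}\,L\sqrt{\kappa pn}\le4pL\sqrt{\frac{\kappa n}{k}}=:r .$$

By (6) and (8), it follows that $\|v_xv_x^*-b_xb_x^*\|_p\le r^2+2\kappa Lr$.

*Across balls.* The matrices $U_x:=v_xv_x^*-b_xb_x^*$ are independent, and $S-\overline{\mathbb E}S=\frac1N\sum_{x\in X'}(U_x-\overline{\mathbb E}U_x)$. Proposition 2, now with exponent $p$, and the identity $kN=\rho M$ give

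$$\|S-\overline{\mathbb E}S\|_p\le2\sqrt{\frac pN}\,(r^2+2\kappa Lr)=\frac{L^2}{\sqrt{\rho M}}\Big(32\,\kappa\,p^{5/2}\frac{n}{\sqrt k}+16\,(\kappa p)^{3/2}\sqrt n\Big)\lesssim R .$$

By Markov's inequality, $|S-\overline{\mathbb E}S|\le e\|S-\overline{\mathbb E}S\|_p\lesssim R$, except with conditional probability at most $e^{-p}\le N^{-3}$.

Finally, $|v_x|\le nL$ always holds, so Lemmas 5.1–5.3 give

$$\begin{aligned}|\ddot\Sigma-\dot\Sigma'|&\le|\ddot\Sigma-T(S)|+|T(S-\overline{\mathbb E}S)|+|T(\overline{\mathbb E}S)-\dot\Sigma'|\\&\le\tfrac14\epsilon^2H^2n^2+\epsilon LHn^2+|S-\overline{\mathbb E}S|+B .\end{aligned}$$

Recall that $\dot\Sigma'=\dot\Sigma_X$ on $\mathcal E$. Averaging over the counts and using (7), we conclude that (3) fails with probability at most $N^{-3}+N^{-10}\le2N^{-3}$. ∎

## Appendix A. Toolbox

The Chernoff bound [12, Theorem 4.5] states that a binomial random variable $Z$ satisfies

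$$\Pr[Z\le(1-\delta)\mathbb EZ]\le e^{-\delta^2\mathbb EZ/2},\qquad0<\delta<1 .$$

**Proposition 2 (Moment inequality).** *Let $p\ge2$ be even. Let $U_1,\dots,U_s$ be independent random vectors in a Euclidean space, with $\|U_i\|_p\le a$ for all $i$. Then*

$$\Big\|\sum_{i=1}^s(U_i-\mathbb EU_i)\Big\|_p\le2a\sqrt{ps}.$$

*Proof.* Put $V_i:=U_i-U_i'$, where $(U_i')$ is an independent copy of $(U_i)$. By Jensen's inequality,

$$\mathbb E\Big|\sum_i(U_i-\mathbb EU_i)\Big|^p\le\mathbb E\Big|\sum_iV_i\Big|^p=\sum_{i_1,\dots,i_p}\mathbb E\big[\langle V_{i_1},V_{i_2}\rangle\cdots\langle V_{i_{p-1}},V_{i_p}\rangle\big].$$

The $V_i$ are independent and symmetric, so a term vanishes if some index occurs an odd number of times. Every other tuple arises by pairing the $p$ positions and assigning an index to each pair. There are therefore at most $(p-1)(p-3)\cdots1\cdot s^{p/2}\le(ps)^{p/2}$ nonzero terms. By the Cauchy–Schwarz and Hölder inequalities, each is at most $(2a)^p$. ∎

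## Appendix B. Proof of Proposition 1

Here $L=\rho=1$ and $H=0$. Rotational invariance gives $n\,\mathbb EP_{x,y}=I$, so $B'=0$. The constants $B''$ and $K$ are finite and do not depend on $m$. Hence $B\to0$, which gives the stated limits of (4) and (5).

As $m\to\infty$, each $N_x$ tends to infinity in probability. The law of large numbers then gives $\hat g_x\to a$ in probability, where $\hat g_x$ is defined by the same formula whenever $N_x\ge1$. Also $|\hat g_x|\le n$, and $T$ tends to the identity. By bounded convergence,

$$\mathbb E\Big|\ddot\Sigma-\frac{\#X'}{N}\,aa^*\Big|\to0 .$$

The counts sum to $mN$, so $X'=X$ only if every count equals $m$. Each count is binomial with parameters $mN$ and $1/N$, so this event has probability tending to $0$ by the central limit theorem. Thus $\#X'\le N-1$ with probability tending to $1$. Since $\dot\Sigma_X=aa^*$ has norm $1$, both claims follow. ∎
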